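# How Many Folds Does Cross-Validated Causal Inference Need? Worst-Case Risk with Nonconvex Observational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validated causal inference (CVCI) weighs an observational loss against an experimental estimate, selects the weight by $K$-fold cross-validation, and refits. Yang et al. (2025) prove that it is robust to observational bias for one causal parameter and a smooth, strongly convex loss. They also suggest using it with nonconvex models and for conditional effects. We study how far the guarantee extends, in a Gaussian experiment with $p$ subgroup effects and stratified folds. The worst-case ratio of the mean squared error of CVCI to that of the experiment, over observational losses and tuning grids, has order $1+p/(K\log K)$ when $4\le K\le p^{1-\epsilon}$ for a fixed $\epsilon>0$. It is asymptotic to $p/(8K\log K)$ when $K\to\infty$ with $K\le\sqrt p$, and it is infinite when $K=2$ and $p\ge2$. With $N$ experimental units, the worst-case error per subgroup therefore vanishes for a fixed $K\ge4$ exactly when $p=o(\sqrt N)$, and for the best $K$ exactly when $p=o((N^2\log N)^{1/3})$. The lower bounds come from a least squares model that chooses between two control variables.

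## 1. Introduction

A randomized experiment gives unbiased estimates of treatment effects, but the estimates can be noisy, especially within subgroups. Observational data can reduce this noise at the risk of adding bias. A method that combines the two sources should never be much worse than the experiment alone.

Yang, Lin, Athey, Jordan and Imbens (2025) propose CVCI for this purpose. For the average treatment effect (ATE), they prove a mean squared error (MSE) of order $1/N$, assuming a regular experimental estimator and a smooth, strongly convex observational loss. Their method is stated more broadly. It admits neural networks as outcome models, and they name conditional average treatment effects as an extension. It is natural to expect robustness to carry over, since cross-validation can always give the observational data zero weight. We show that it does not, and we measure the loss.

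The following informal calculation shows why. Suppose the experiment estimates $p$ effects $\tau$, each with standard error $s$. Let $A$ be the full-sample estimate and $t_k$ the estimate that leaves out fold $k$. For a biased value $\tau+\varepsilon$ and large $K$,
$$
\|t_k-\tau-\varepsilon\|^2-\|A-\tau-\varepsilon\|^2\approx \frac{ps^2}{K}-2\langle\varepsilon,t_k-A\rangle .
$$
The largest of the $K$ inner products is about $\|\varepsilon\|s\sqrt{2\log K/K}$. Hence $A$ is closer to the biased value than *every* training estimate as long as
$$
\|\varepsilon\|^2<ps^2\cdot\frac{p}{8K\log K}.
$$
Now let the observational loss have a shallow minimum at $\tau$ and a deeper, narrower one at $\tau+\varepsilon$. As the weight grows, the full-sample fit jumps to the biased minimum before any training fit does. Cross-validation sees only the training fits, which are still improving, so it selects a weight beyond the jump.

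We establish three sets of results, all for Gaussian experimental outcomes.

First, we give an example with good overlap in which CVCI is inconsistent for any fixed $K$ when $\sqrt N\ll p\ll N$ (Theorem 4.1). The observational model is least squares with a choice between two controls. CVCI with either control alone is consistent.

Second, we show that no observational loss does worse than the calculation above suggests (Theorem 5.2). Our upper and lower bounds agree in order for $4\le K\le p^{1-\epsilon}$, and in the constant $1/8$ when $K\to\infty$ with $K\le\sqrt p$. This identifies how many subgroups CVCI can handle (Corollary 5.3).

Third, for fixed $p\ge2$ the worst-case error has a polynomial tail with exponent exactly $K-1$ (Theorem 5.4). Even for the ATE, two unstratified folds can give an MSE of order at least $N^{-1/2}$ (Proposition 5.5).

## 2. Setting

The experiment has $N$ units in $p$ subgroups of equal size, and half of each subgroup is treated. Outcomes are independent and Gaussian with variance $\sigma^2$, and their mean depends only on subgroup and arm. The target $\tau\in\mathbb R^p$ is the vector of subgroup treatment effects.

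We use $K\ge2$ equal folds, stratified by subgroup and arm, so $K$ divides $N/(2p)$. Let $A_k$, $t_k$ and $A$ be the vectors of differences in means on fold $k$, on the other folds, and on all the data. With $s^2=4\sigma^2p/N$,
$$
A_k\overset{iid}{\sim}\mathcal N(\tau,Ks^2I_p),\qquad A=\frac1K\sum_kA_k,\qquad t_k=\frac{KA-A_k}{K-1}. \tag{1}
$$
In particular, $\mathbb E\|A-\tau\|^2=ps^2$.

Like Yang et al. (2025), we hold the observational data fixed and assume nothing about how they were generated. They enter through a loss $L^{\rm obs}(\beta,\psi)$ with causal parameter $\beta\in\mathbb R^p$ and nuisance parameter $\psi$. Only the profile loss
$$
\ell(\beta)=\min_\psi L^{\rm obs}(\beta,\psi)
$$
matters. Throughout, a *loss* is any continuous function $\ell:\mathbb R^p\to\mathbb R$ that attains its minimum. It may depend on $N$, $p$ and $\tau$, but not on the experimental outcomes.

## 3. Cross-Validated Causal Inference for Subgroup Effects

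For an experimental estimate $t$ and a weight $\lambda\in[0,1]$, the combined fit is
$$
\beta_\lambda(t)\in\arg\min_b\big\{(1-\lambda)\|b-t\|^2+\lambda\ell(b)\big\}.
$$
Ties are broken by any measurable rule, which does not depend on $t$ when $\lambda=1$. A *grid* is a finite set $\Lambda\subset[0,1]$ containing $0$. Its *mesh* is the largest distance from a point of $[0,1]$ to $\Lambda$.

**Step 1.** Select $\widehat\lambda\in\Lambda$ to minimize
$$
\mathsf{CV}(\lambda)=\frac1K\sum_k\|A_k-\beta_\lambda(t_k)\|^2 .
$$

**Step 2.** Refit on the whole experiment and return $\widehat\beta=\beta_{\widehat\lambda}(A)$.

For $p=1$ this is the procedure of Yang et al. (2025, Section 3.3). We study the worst-case ratio
$$
\mathcal R(p,K)=\sup_{\ell,\Lambda}\frac{\mathbb E\|\widehat\beta-\tau\|^2}{ps^2}.
$$
By translation and scaling, it does not depend on $\tau$ or $s$. Our upper bounds use only $\mathsf{CV}(\widehat\lambda)\le\mathsf{CV}(0)$, so they also cover minimization over all of $[0,1]$.

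## 4. Case Study: Choosing a Control Variable

### 4.1. Settings

Each subgroup $j$ has the same number of observational units, with treatment $W\in\{0,1\}$ and covariates $U,V\in\{-1,1\}$. Fix a rational $\kappa\in(0,1)$. In the empirical distribution of each subgroup:

- $U$ is uniform, and $\mathbb P(W=1\mid U)=(1+\kappa U)/2$;
- $V$ is uniform and independent of $(U,W)$;
- the outcome is $Y=\tau_jW+c_UU+c_VV$.

Thus $U$ is a confounder, while $V$ only predicts the outcome.

The model regresses $Y$, within each subgroup, on $W$, an intercept and one control. The control is either $U$ in all subgroups or $V$ in all subgroups, and this choice is part of the nuisance parameter. Put $d=\beta_j-\tau_j$ and $\alpha=1-\kappa^2$. Since $\operatorname{Var}(W)=1/4$ and $\operatorname{Cov}(W,U)=\kappa/2$, the profile mean squared residuals in subgroup $j$ under the two choices are
$$
\tfrac14\alpha d^2+c_V^2\qquad\text{and}\qquad\tfrac14(d-2\kappa c_U)^2+\alpha c_U^2 .
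$$
We sum over subgroups and multiply by four; rescaling a loss only relabels the weights. Up to an additive constant, this gives
$$
\ell(\beta)=\min\big\{\alpha\|\beta-\tau\|^2+\Delta,\ \|\beta-\tau-\varepsilon\|^2\big\}, \tag{2}
$$
where $\varepsilon=2\kappa c_U\mathbf 1$ and $\Delta=4p(c_V^2-\alpha c_U^2)$. When $\Delta>0$, the control that fits better is the one that leaves the bias in place.

### 4.2. Results

**Theorem 4.1 (Inconsistency).** *Fix $K\ge2$ and $\sigma>0$, and take $\kappa=1/2$ and $c_U=1$. Let $N\to\infty$ with $p/\sqrt N\to\infty$ and $p/N\to0$.*

*(a) If $c_V=0.9$ and the grid has mesh $o(p/N)$, then*
$$
\frac1p\sum_j(\widehat\beta_j-\tau_j)\ge0.76-o_P(1).
$$

*(b) For every fixed grid containing a point $\lambda_0\in(0,1)$, there is a bounded sequence of values of $c_V$ for which the same average is at least $\lambda_0-o_P(1)$.*

The proof is in Section A.2. The root mean squared error across subgroups is at least as large as this average, so both the subgroup effects and the implied ATE are estimated inconsistently. The experiment alone has error $s\to0$ per subgroup. In part (a), the observational distribution within a subgroup does not change with $N$, and its propensity scores are $1/4$ and $3/4$. Part (b) applies to the 50-point grid used by Yang et al. (2025).

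## 5. Theory

We write $c,C>0$ for absolute constants whose values may change. Proofs are in Section B.

### 5.1. Two safe cases

An elementary bound shows that the failure needs both a nonconvex loss and the refit.

**Proposition 5.1.** *Under (1), for all $p\ge1$, $K\ge2$ and every grid:*

*(a) if $\ell$ is convex, then $\mathbb E\|\widehat\beta-\tau\|^2\le14ps^2$;*

*(b) for every loss, the average of the training fits satisfies $\mathbb E\|K^{-1}\sum_k\beta_{\widehat\lambda}(t_k)-\tau\|^2\le8ps^2$.*

By part (a), CVCI is consistent in Theorem 4.1 if either control is fixed in advance.

### 5.2. The worst-case risk

**Theorem 5.2.** *Assume (1), and let $\omega=\min\{K,p/K\}$.*

*(a) For all $p\ge1$ and $K\ge4$,*
$$
c\Big(1+\frac{p}{K\log K}\Big)\le\mathcal R(p,K)\le C\Big(1+\frac{p}{K\log(2+\omega)}\Big).
$$
*The lower bound also holds for $K=2,3$.*

*(b) If $K\to\infty$ and $p\ge K^2$, then*
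$$
\mathcal R(p,K)=(1+o(1))\frac{p}{8K\log K}.
$$

The bounds in (a) have the same order when $K\le p^{1-\epsilon}$ for a fixed $\epsilon>0$, and when $K\ge p$. A bounded ratio requires $K$ to be at least of order $p/\log p$, and $K\ge\max\{p,4\}$ suffices. Since the constant in (b) is approached by losses of the form (2), no richer model is asymptotically worse than the choice between two controls in that regime.

Each fold needs both arms of every subgroup, so $K$ cannot exceed $N/(2p)$. This limits the number of subgroups.

**Corollary 5.3 (Number of subgroups).** *Fix $\sigma$ and let $N\to\infty$. Let $\mathcal M=s^2\mathcal R(p,K)$ be the worst-case MSE per subgroup.*

*(a) For fixed $K\ge4$, $\mathcal M\to0$ if and only if $p=o(\sqrt N)$.*

*(b) Some choice of $K\ge2$ dividing $N/(2p)$ gives $\mathcal M\to0$ if and only if $p=o((N^2\log N)^{1/3})$.*

For comparison, the experiment alone needs only $p=o(N)$.

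### 5.3. Tails and two folds

Theorem 6.2 of Yang et al. (2025) bounds the squared error by a multiple of $\log(1/\delta)/N$ with probability $1-\delta$. Over arbitrary losses with $p\ge2$, the logarithm must be replaced by $\delta^{-2/(K-1)}$.

**Theorem 5.4 (Tail exponent).** *Assume (1), and fix $p\ge2$ and $K\ge2$. There are constants $c_{p,K},C_{p,K}>0$ such that, for all $r\ge1$,*
$$
c_{p,K}\,r^{-(K-1)}\le\sup_{\ell,\Lambda}\mathbb P\big(\|\widehat\beta-\tau\|\ge rs\big)\le C_{p,K}\,r^{-(K-1)}.
$$
*In particular, $\mathcal R(p,2)=\infty$.*

The same mechanism affects a single causal parameter when the folds are not stratified.

**Proposition 5.5 (The ATE with two folds).** *Take $p=1$ and the outcomes of Section 2. Split the $N=4n$ units into two equal folds uniformly at random, ignoring treatment. Let $A_k$, $t_k$ and $A$ be the corresponding differences in means, defined arbitrarily if an arm is empty. For all large $N$, there are a grid and a loss (2) with bias $\varepsilon=1$ such that*
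$$
\mathbb E(\widehat\beta-\tau)^2\ge cN^{-1/2}.
$$

These losses are nonconvex, so none of our results contradicts those of Yang et al. (2025).

## 6. Related Work

The closest work is Yang et al. (2025), whose procedure and question we take up. Their lower bound says that no robust estimator improves on the order $1/N$. Ours concern CVCI itself and say when it cannot reach the order of the experiment. Green and Strawderman (1991) and Rosenman et al. (2023) shrink a vector of unbiased estimates toward a biased one. Oberst et al. (2022) and Armstrong et al. (2025) study the worst-case risk of scalar combinations. These methods use an observational estimate rather than a general loss.

Cross-validated shrinkage goes back to Stone (1974). General oracle inequalities concern the fits on the training samples or their average (van der Vaart et al., 2006; Lecué and Mitchell, 2012; Maillard et al., 2021), and Proposition 5.1(b) is a simple relative of them. Lecué and Mitchell point out that retraining needs additional conditions. In CVCI the same map $\beta_\lambda$ is applied to the training and full-sample estimates, so the failure comes only from the difference in their noise levels. The geometry behind it is that of Stein (1956).

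For many normal means, Abadie and Kasy (2019) prove uniform risk consistency for tuned componentwise rules. Bellec and Zhang (2021) treat selection among Lipschitz estimators by Stein's unbiased risk estimate. Our fits need be neither componentwise nor continuous. Nachum et al. (2026) give lower bounds for cross-validation as an estimator of risk, which is a different question. We know of no earlier determination of the worst-case risk of the refitted estimator in terms of $p$ and $K$.

## 7. Discussion

The robustness of CVCI extends to subgroup effects with any convex loss. With nonconvex losses, it requires a number of folds nearly proportional to the number of causal parameters. Averaging the training fits in place of Step 2 removes this requirement at no computational cost.

These are worst-case statements, and the ratio is large only when $p$ is a large multiple of $K\log K$ or $K$ is very small. The examples behind Section 5 use fine grids and observational propensity scores near zero and one. Theorem 4.1(b) needs neither.

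Two cases remain open. For $K=p^{1-o(1)}$ with $K=o(p)$, the bounds in Theorem 5.2(a) can differ by a logarithmic factor. For $K=3$, the tail exponent is two, and we do not decide whether $\mathcal R(p,3)$ is finite.

---

# Supplementary Material

Section A analyzes the loss (2) and proves Theorem 4.1. Section B proves the results of Section 5. Throughout, we translate so that $\tau=0$ and write $\mu=\lambda/(1-\lambda)$. For $\lambda<1$, the fit minimizes $\|b-t\|^2+\mu\ell(b)$.

## A. Proofs in Section 4

### A.1. The selected fit for the loss (2)

Let $0<\alpha<1$ and $\Delta>0$, and define
$$
h_\mu=\frac1{1+\alpha\mu},\qquad H_\mu(t)=(1-\alpha)h_\mu\|t\|^2-2\langle\varepsilon,t\rangle+\|\varepsilon\|^2-(1+\mu)\Delta .
$$

**Lemma A.1.** *Let $A,t_k,A_k$ be any vectors. Suppose that $\lambda_0\in\Lambda\cap(0,1)$, with $\mu_0=\lambda_0/(1-\lambda_0)$, satisfies*
$$
H_{\mu_0}(A)<0<\min_kH_{\mu_0}(t_k),\qquad h_{\mu_0}\sum_k\|t_k\|^2>\sum_k\langle t_k,A_k\rangle. \tag{3}
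$$
*Then $\widehat\lambda\ge\lambda_0$ and $\widehat\beta=(1-\widehat\lambda)A+\widehat\lambda\varepsilon$.*

*Proof.* Let $0<\mu<\infty$. On the first branch of (2), the minimizer is $h_\mu t$, with value $\mu(\alpha h_\mu\|t\|^2+\Delta)$. On the second branch, it is $(1-\lambda)t+\lambda\varepsilon$, with value $\lambda\|t-\varepsilon\|^2$. The second value minus the first equals $\lambda H_\mu(t)$, and $H_\mu(t)$ decreases in $\mu$.

For $\mu\le\mu_0$, every training fit is therefore $h_\mu t_k$. By (3), the function $h\mapsto\sum_k\|A_k-ht_k\|^2$ is strictly increasing for $h\ge h_{\mu_0}$. So $\mathsf{CV}$ is strictly decreasing on $[0,\lambda_0]$, and $\widehat\lambda\ge\lambda_0$. For every $\lambda\ge\lambda_0$, the full-sample fit is on the second branch. This includes $\lambda=1$, because $\Delta>0$. ∎

### A.2. Proof of Theorem 4.1

Here $\alpha=3/4$, $\varepsilon=\mathbf 1$, $s\to0$ and $ps^2\to\infty$. Consequently,
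$$
\|A\|^2=ps^2(1+o_P(1)),\qquad \|t_k\|^2=ps^2\Big(\frac K{K-1}+o_P(1)\Big).
$$
The inner products $\langle\varepsilon,A\rangle$ and $\langle\varepsilon,t_k\rangle$ are $O_P(s\sqrt p)$, and $\langle t_k,A_k\rangle=O_P(s^2\sqrt p)$ by independence. All three are $o_P(ps^2)$. Thus (3) holds with probability tending to one if $\mu_0$ is bounded and
$$
(1+\mu_0)\Delta=p+ps^2(1-\alpha)h_{\mu_0}\Big(1+\frac1{2(K-1)}\Big)+o(ps^2). \tag{4}
$$

In (a), $\Delta=0.24p$. Equation (4) without its remainder has a unique solution, and the corresponding $\lambda$ tends to $0.76$. The nearest grid point is within $o(s^2)$ of that value, so it satisfies (4).

In (b), define $\Delta$ by (4) without its remainder and set $c_V^2=3/4+\Delta/(4p)$.

In both cases, Lemma A.1 gives, with probability tending to one,
$$
p^{-1}\mathbf 1^\top\widehat\beta=\widehat\lambda+(1-\widehat\lambda)\,p^{-1}\mathbf 1^\top A\ge\lambda_0-o_P(1).\qquad∎
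$$

## B. Proofs in Section 5

### B.1. Preliminaries and proof of Proposition 5.1

Except in Sections B.7 and B.8, we scale so that $s=1$. Put $v_k=t_k-A$. Then $\sum_kv_k=0$ and $A_k=A-(K-1)v_k$. After enlarging the probability space, we may write
$$
v_k=\sigma_K(\xi_k-\bar\xi),\qquad\sigma_K=\frac{\sqrt K}{K-1},
$$
where $A,\xi_1,\dots,\xi_K$ are independent standard Gaussian vectors. In particular, $v_k\sim\mathcal N(0,I_p/(K-1))$.

Let $b_k=\beta_{\widehat\lambda}(t_k)$, $g_k=b_k-A$ and $g=\widehat\beta-A$. Define
$$
S=\frac1K\sum_k\|v_k\|^2,\qquad T=(2K-1)S,\qquad Q=\frac1K\sum_k\langle b_k,v_k\rangle .
$$
Then $(K-1)^2S\sim\chi^2_{p(K-1)}$, and $\|v_k\|^2\le KS\le T$. The value of $Q$ is unchanged if a common vector is subtracted from all the $b_k$.

Adding the two optimality inequalities for $b_k$ and $\widehat\beta$ gives $\langle b_k-\widehat\beta,v_k\rangle\ge0$. This is trivial when $\widehat\lambda=1$. Hence $Q\ge0$. Expanding $\mathsf{CV}(\widehat\lambda)\le\mathsf{CV}(0)=K^2S$ gives
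$$
\frac1K\sum_k\|g_k\|^2+2(K-1)Q\le T .
$$
Therefore
$$
\frac1K\sum_k\|g_k\|^2\le T,\qquad Q\le\frac T{2(K-1)}. \tag{5}
$$

*Proof of Proposition 5.1.* We have $\mathbb ES\le p$ and $\mathbb ET\le3p$. For convex $\ell$, the map $\beta_\lambda$ is 1-Lipschitz (Moreau, 1965). So $\|g\|\le\|g_k\|+\|v_k\|$ for each $k$, and (5) yields $\|g\|\le\sqrt T+\sqrt S$. The $L^2$ triangle inequality bounds the risk by $(2+\sqrt3)^2p\le14p$. For (b), (5) gives $\|K^{-1}\sum_kg_k\|^2\le T$, and $(1+\sqrt3)^2\le8$. ∎

### B.2. The lower bounds in Theorems 5.2 and 5.4

Fix $\varepsilon\ne0$. Let $\ell_M$ be the loss (2) with $\kappa=1-M^{-2}$ and $\Delta=\|\varepsilon\|^2/M$. Let $\Lambda_M$ be any grid with mesh $o(1/M)$.

**Lemma B.1.** *Let $A,t_k,A_k$ be any vectors such that*
$$
\|A-\varepsilon\|<\min_k\|t_k-\varepsilon\|,\qquad\sum_k\langle t_k,t_k-A_k\rangle>0. \tag{6}
$$
*Then the estimate computed from $(\ell_M,\Lambda_M)$ tends to $\varepsilon$ as $M\to\infty$.*

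*Proof.* Choose $x>0$ with $\|A-\varepsilon\|^2<x\|\varepsilon\|^2<\min_k\|t_k-\varepsilon\|^2$. There is a grid point $\lambda_0$ with $1+\mu_0=xM(1+o(1))$. Since $\alpha\le2M^{-2}$, we have $h_{\mu_0}\to1$ and
$$
H_{\mu_0}(t)\to\|t-\varepsilon\|^2-x\|\varepsilon\|^2 .
$$
So (3) holds for large $M$. As $\lambda_0\to1$, Lemma A.1 gives the claim. ∎

Under (1), the second condition in (6) holds almost surely, because the sum equals $K^2S$. Let $u$ be the direction of $\varepsilon-A$, which is independent of $(v_k)$. The first condition is
$$
2\|\varepsilon-A\|\,\langle u,v_k\rangle<\|v_k\|^2\quad\text{for all }k. \tag{7}
$$
Write $\pi(r)$ for the probability of (7) when $\|\varepsilon\|=r$. Lemma B.1 and Fatou's lemma give
$$
\mathcal R(p,K)\ge\frac{r^2\pi(r)}p,\qquad\sup_{\ell,\Lambda}\mathbb P(\|\widehat\beta\|\ge r)\ge\pi(2r). \tag{8}
$$

**Theorem 5.2(a).** The grid $\{0\}$ gives $\mathcal R\ge1$. We may therefore assume that $p\ge C_0K\log K$ for a large absolute constant $C_0$. Take $r=p/(9\sqrt{2K\log(4K)})$. The events
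$$
\|A\|\le r,\qquad\min_k\|v_k\|^2\ge\frac p{2(K-1)},\qquad\max_k\langle u,v_k\rangle\le\sqrt{\frac{2\log(4K)}{K-1}}
$$
fail with probabilities at most $p/r^2\le1/8$, $Ke^{-p/16}\le1/8$ and $1/4$, respectively. Together they imply (7). So $\pi(r)\ge1/2$, and (8) gives the bound.

**Theorem 5.2(b).** Fix $\eta\in(0,1)$ and take $r=(1-\eta)^2p/\sqrt{8K\log K}$. Then $\|A\|=o_P(r)$. By union bounds, with probability tending to one,
$$
\min_k\|v_k\|^2\ge\frac{(1-\eta)p}{K-1},\qquad\max_k\langle u,v_k\rangle\le\sqrt{\frac{2\log K}{K-1}} .
$$
Hence $\pi(r)\to1$. Apply (8) and let $\eta\to0$.

**Theorem 5.4.** Take $\|\varepsilon\|=2r$ and condition on any $A$ with $\|A\|\le1$. Since $p\ge2$, with a probability $c_{p,K}>0$ the components of the $v_k$ orthogonal to $u$ all have norm at least one. Independently, $(\langle u,v_k\rangle)_k$ is a nondegenerate centered Gaussian vector in a space of dimension $K-1$. All its entries are smaller than $1/(6r)$ in absolute value with probability at least $c_Kr^{-(K-1)}$.

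These two events imply (7), and the tail bound follows from (8). For $K=2$, we also get $r^2\pi(2r)\to\infty$, so $\mathcal R(p,2)=\infty$. ∎

### B.3. A comparison lemma

The upper bounds must handle a fit that can jump arbitrarily often, at a weight that depends on all the folds. We compare the training fits with the *first* distant point on the full-sample path, which depends on $A$ alone.

Fix $R>0$. Consider the pairs $(\mu,b)$ such that $b$ minimizes $\|b-A\|^2+\mu\ell(b)$ and $\|b-A\|\ge R$. This set is closed, and it is bounded on bounded ranges of $\mu$. If it is nonempty, let $(\mu',b')$ be its lexicographically smallest element. This is a measurable function of $A$, and $\mu'>0$.

Let $\mathcal B$ be a closed ball with center $a$ and radius $L$. Define
$$
\Phi_\mu(t)=\max_{b\in\mathcal B}\Big\{\langle b-a,t-a\rangle-\tfrac12\|b-a\|^2-\tfrac\mu2\ell(b)\Big\}.
$$
This function is convex and $L$-Lipschitz. Call fold $k$ *near* if $b_k\in\mathcal B$, and let $I_0$ be the set of near folds. Let $u$ be the direction of $b'-a$, or a fixed unit vector when this is undefined.

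**Lemma B.2.** *Suppose that $\|g\|\ge R$, $T<R^2$, and every point of $\mathcal B$ is within distance $R$ of $A$. Then $\mu'\le\widehat\mu<\infty$. Put $D_k=\Phi_{\widehat\mu}(t_k)-\Phi_{\widehat\mu}(A)$, and let $\bar D$ be the average of all $K$ values.*

*(i) For $k\in I_0$, the vector $b_k-a$ is a subgradient of $\Phi_{\widehat\mu}$ at $t_k$, and*
$$
\langle b'-a,v_k\rangle\le D_k\le\langle b_k-a,v_k\rangle .
$$

*(ii) We have*
$$
\sum_{k\notin I_0}\langle b_k-a,v_k\rangle\ge\sum_{k\in I_0}(\bar D-D_k),
$$
*and hence $|I_0|\bar D\le KQ$.*

*(iii) Suppose also that $L\le R/10$, that $I_0\neq\emptyset$, and that $A$ and all the $t_k$ lie in $\mathcal B$. For each integer $J\ge1$, there are weights $\mu_0,\dots,\mu_J$, depending only on $(\ell,a,L,R,J)$, one of which satisfies*
$$
\big|[\Phi_{\widehat\mu}(x)-\Phi_{\widehat\mu}(y)]-[\Phi_{\mu_j}(x)-\Phi_{\mu_j}(y)]\big|\le\frac{10L^2}J\quad\text{for all }x,y\in\mathcal B .
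$$

*Proof.* If $\widehat\lambda=1$, then $g=g_k$ for all $k$, and (5) contradicts $\|g\|^2>T$. So $\widehat\mu<\infty$, the pair $(\mu',b')$ exists, and $\mu'\le\widehat\mu$.

Translate so that $a=0$. Let
$$
q(b,t)=\langle b,t\rangle-\tfrac12\|b\|^2-\tfrac{\widehat\mu}2\ell(b),\qquad\Psi(t)=\max_{b\in\mathbb R^p}q(b,t).
$$
The fit at $t$ maximizes $q(\cdot,t)$, so it is a subgradient of the convex function $\Psi$. Write $\Phi=\Phi_{\widehat\mu}$. Then $\Phi\le\Psi$, with equality at $t_k$ for near folds.

(i) For $b\in\mathcal B$, optimality of $b'$ gives
$$
\mu'\big(\ell(b)-\ell(b')\big)\ge\|b'-A\|^2-\|b-A\|^2\ge0 .
$$
The first inequality remains true when $\mu'$ is increased to $\widehat\mu$. Thus $q(b',A)\ge\Phi(A)$. For a near fold,
$$
\Phi(t_k)=\Psi(t_k)\ge q(b',t_k)\ge\Phi(A)+\langle b',v_k\rangle .
$$
Also, $\Phi(t)\ge q(b_k,t)=\Phi(t_k)+\langle b_k,t-t_k\rangle$ for all $t$. This is the subgradient claim, and taking $t=A$ gives the upper bound on $D_k$.

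(ii) Let $\bar\Psi$ be the average of the $\Psi(t_k)$. Jensen's inequality gives $\Psi(A)\le\bar\Psi$, so
$$
\langle b_k,v_k\rangle\ge\Psi(t_k)-\Psi(A)\ge\Psi(t_k)-\bar\Psi .
$$
Over $k\notin I_0$, the right side sums to $\sum_{k\in I_0}(\bar\Psi-\Phi(t_k))$. This is at least $\sum_{k\in I_0}(\bar D-D_k)$, because $\Phi\le\Psi$. Adding the upper bounds in (i) gives $KQ\ge|I_0|\bar D$.

(iii) Let $\ell_0=\min_{\mathcal B}\ell$ and
$$
\Theta=\sup_{\|b\|\ge R/2}\frac{\ell_0-\ell(b)}{\|b\|^2}<\infty .
$$
We have $R/2\le\|\widehat\beta\|\le1.1\|g\|$. Comparing $\widehat\beta$ with a minimizer of $\ell$ on $\mathcal B$ gives
$$
\widehat\mu\big(\ell_0-\ell(\widehat\beta)\big)\ge\|g\|^2-4L^2\ge\tfrac12\|\widehat\beta\|^2 .
$$
For a near fold and any $\|b\|\ge R/2$, optimality of $b_k$ gives
$$
\widehat\mu\big(\ell_0-\ell(b)\big)\le\|b-t_k\|^2\le2\|b\|^2 .
$$
Hence $1/2\le\widehat\mu\Theta\le2$. Take $\mu_j=4^{j/J}/(2\Theta)$; if $\Theta\le0$, the hypotheses cannot hold and we set $\mu_j=1$. For some $j$, the ratio $\theta=\mu_j/\widehat\mu$ lies in $[1-2/J,1]$.

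For $b,x\in\mathcal B$, we have $|\langle b,x\rangle-\frac12\|b\|^2|\le\frac32L^2$. Therefore
$$
|\theta\Phi(x)-\Phi_{\mu_j}(x)|\le\tfrac32(1-\theta)L^2 .
$$
Together with $|\Phi(x)-\Phi(y)|\le2L^2$, this bounds the expression in (iii) by $5(1-\theta)L^2$. ∎

### B.4. Stochastic domination and the upper bound in Theorem 5.4

**Lemma B.3.** *Let $X_1\sim\chi^2_{K-1}$ and $X_2\sim\chi^2_{(p-1)(K-1)}$ be independent, and put*
$$
Z=\frac{3K(X_1+X_2)}{\sqrt{X_1}} .
$$
*For every loss and every $R>0$, we have $\mathbb P(\|g\|\ge R)\le\mathbb P(Z\ge R)$.*

*Proof.* Take $a=A$ and $L=R$. We claim that $\|g\|\ge R$ implies
$$
R\max_k\langle u,v_k\rangle\le K\sqrt{TS}. \tag{9}
$$
The maximum is nonnegative, since the $v_k$ sum to zero. If $R^2\le KT$, then (9) follows from $\|v_k\|^2\le KS$. Otherwise all folds are near, by (5). Lemma B.2(i) then bounds the left side by $\max_k\|g_k\|\|v_k\|\le\sqrt{KT}\sqrt{KS}$.

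Put $x_k=\langle u,\xi_k-\bar\xi\rangle$ and $x_*=\max_kx_k$. Since $\sum_kx_k=0$,
$$
\|x\|^2\le\sum_k(x_*-x_k)^2\le\Big(\sum_k(x_*-x_k)\Big)^2=K^2x_*^2 .
$$
Given $A$, the variables $X_1=\|x\|^2$ and $X_2=\sum_k\|\xi_k-\bar\xi\|^2-X_1$ have the stated joint law. Also, $KS=\sigma_K^2(X_1+X_2)$. Thus (9) implies
$$
R\sqrt{X_1}\le K\sigma_K\sqrt{2K-1}\,(X_1+X_2)\le3K(X_1+X_2).\qquad∎
$$

If $Z\ge R$, then either $\sqrt{X_1}\ge R/(6K)$ or $\sqrt{X_1}\le6KX_2/R$. We have $\mathbb P(\sqrt{X_1}\le y)\le C_Ky^{K-1}$, and $X_2$ has all moments. Hence $\mathbb P(Z\ge R)\le C_{p,K}R^{-(K-1)}$. Together with $\|\widehat\beta\|\le\|A\|+\|g\|$, this completes the proof of Theorem 5.4.

The inverse moments $\mathbb EX_1^{-1}=1/(K-3)$ and $\mathbb EX_1^{-2}=1/((K-3)(K-5))$ also give
$$
\mathbb E\|g\|^2\le CK^3p^2\quad(K\ge4),\qquad\mathbb E\|g\|^4\le CK^6p^4\quad(K\ge6). \tag{10}
$$
By the Cauchy–Schwarz inequality, for $K\ge6$,
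$$
\mathbb P(\|g\|\ge R)\le2K^{-10}\quad\Longrightarrow\quad\mathbb E\|g\|^2\le R^2+\frac{Cp^2}{K^2}. \tag{11}
$$

### B.5. The upper bound in Theorem 5.2(a)

For $4\le K\le K_0$, where $K_0$ is any absolute constant, the claim follows from (10). Let $K>K_0$ and set
$$
\rho=C_1\Big(1+\frac p{K\log(2+\omega)}\Big),\qquad R^2=p\rho,\qquad a=A,\qquad L=R\rho^{-1/4},
$$
$$
m=\big\lceil\max\{3K/\sqrt\rho,\sqrt K\}\big\rceil,\qquad z^2=\log(K/m).
$$
We take the absolute constants $C_1$ and $K_0$ sufficiently large. By (11), it suffices to show that $\mathbb P(\|g\|\ge R)\le2K^{-10}$.

We have $K/m\ge\min\{\sqrt\rho/6,\sqrt K/2\}$, $\rho\ge36\sqrt{2+\omega}$ and $K\ge\omega$. It follows that
$$
z\ge3,\qquad z^2\ge\tfrac14\log(2+\omega). \tag{12}
$$
Condition on $A$. This fixes $u$, the functions $\Phi_\mu$, and the weights in Lemma B.2(iii), for which we take $J=\lceil20L/\sigma_K\rceil$. Since $p\le\rho K\log(2+K)$, we have $\log(J+1)\le C\log(K\rho)$. We use three events.

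**Event 1.** $T\le3p$. By a chi-squared tail bound, this fails with probability at most $e^{-cK}$.

**Event 2.** At least $2m$ folds satisfy $\langle u,v_k\rangle\ge\sigma_Kz/2$.

Each of the independent variables $\langle u,\xi_k\rangle$ exceeds $z$ with probability at least $4e^{-z^2}=4m/K$. By the Chernoff bound, at least $2m$ of them do so, except with probability $e^{-m/2}$. Moreover, $\langle u,\bar\xi\rangle\le z/2$ except with probability $e^{-Kz^2/8}$.

**Event 3.** For all $j\le J$ and all sets $I$ of $m$ folds,
$$
\Gamma_{j,I}:=\frac1m\sum_{k\in I}\Phi_{\mu_j}(t_k)-\frac1K\sum_k\Phi_{\mu_j}(t_k)\le CL\sigma_Kz\sqrt{\log\rho}.
$$

Each $\Gamma_{j,I}$ has conditional mean zero by exchangeability. It is Lipschitz in $(\xi_k)$ with constant $L\sigma_K/\sqrt m$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) therefore gives
$$
\mathbb P(\Gamma_{j,I}\ge y\mid A)\le\exp\Big(-\frac{my^2}{2L^2\sigma_K^2}\Big).
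$$
There are at most $(J+1)e^{m(1+z^2)}$ pairs $(j,I)$, and $m\ge\sqrt K$. For a suitable absolute constant $C$, Event 3 fails with probability at most $K^{-10}$.

The three events hold together with probability at least $1-2K^{-10}$. Suppose that they hold and that $\|g\|\ge R$. Then $\|v_k\|^2\le3p\le L^2$. By (5), at most $KT/L^2\le m\le K/2$ folds are not near. All parts of Lemma B.2 thus apply.

By Event 2, there is a set $I$ of $m$ near folds with $\langle u,v_k\rangle\ge\sigma_Kz/2$. Parts (i) and (iii) of the lemma, and then Event 3, give
$$
\frac{R\sigma_Kz}2\le\frac1m\sum_{k\in I}D_k\le\bar D+L\sigma_K+CL\sigma_Kz\sqrt{\log\rho}\le\bar D+\frac{R\sigma_Kz}4 .
$$
The last step uses $L=R\rho^{-1/4}$ and $\rho\ge C_1$.

On the other hand, part (ii) and (5) give $\bar D\le2Q\le3p/(K-1)$. Hence $R\le12p/(z\sqrt K)$. By (12),
$$
\rho\le\frac{576\,p}{K\log(2+\omega)},
$$
which is impossible for $C_1>576$. ∎

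### B.6. The upper bound in Theorem 5.2(b)

Fix $\delta\in(0,1)$, and choose $\eta\in(0,1)$ so small that
$$
(2-\eta)(1-\eta)\sqrt{1+\delta}>2+\eta. \tag{13}
$$
Set
$$
R^2=\frac{(1+\delta)p^2}{8K\log K},\qquad a=0,\qquad L=\frac R{\log p},\qquad J=p^2 .
$$
The functions $\Phi_\mu$ and the weights $\mu_j$ are now deterministic. Since $p\ge K^2$, we have $L^2/p\ge K/(32\log^3K)$.

Both $p$ and $p^2/K^2$ are $o(R^2)$. By (11) and the $L^2$ triangle inequality, it suffices to show that $\mathbb P(\|g\|\ge R)\le2K^{-10}$ for large $K$. All estimates below are uniform in $\ell$. We again use three events, each of which fails with probability $o(K^{-10})$.

**Event 1.** $T\le(2+\eta)p$ and $\|A\|^2\le2p$. These are chi-squared tail bounds.

**Event 2.** At least $K^{\eta/2}$ folds satisfy $\langle u,v_k\rangle\ge(1-\eta)\sqrt{2\log K/K}$.

Given $A$, the number of $k$ with $\langle u,\xi_k\rangle\ge(1-\eta/2)\sqrt{2\log K}$ is binomial with mean $K^{\eta-\eta^2/4+o(1)}$. Apply the Chernoff bound and the Gaussian tail bound for $\langle u,\bar\xi\rangle$, as in Section B.5.

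**Event 3.** With $\gamma_\theta=\sqrt{1+\theta^2/(K-1)}$, for all $k$, all $j\le J$ and $\theta\in\{1-\eta,1\}$,
$$
\big|\Phi_{\mu_j}(A+\theta v_k)-\Phi_{\mu_j}(\gamma_\theta A)\big|\le CL\sqrt{\log p/K}.
$$

For this we use the rotation argument of Maurey and Pisier (Pisier, 1986). Put
$$
X_\phi=A\cos\phi+\sqrt{K-1}\,v_k\sin\phi,\qquad\phi_0=\arctan\frac{\theta}{\sqrt{K-1}} .
$$
Then $A+\theta v_k=\gamma_\theta X_{\phi_0}$. For each $\phi$, the vector $X_\phi$ and its derivative $X'_\phi$ are independent standard Gaussians. For a smooth $L$-Lipschitz function $f$,
$$
f(\gamma_\theta X_{\phi_0})-f(\gamma_\theta A)=\gamma_\theta\int_0^{\phi_0}\langle\nabla f(\gamma_\theta X_\phi),X'_\phi\rangle\,d\phi .
$$
By Jensen's inequality, the moment generating function of this difference is at most that of a centered normal variable with standard deviation $\gamma_\theta\phi_0L\le2L/\sqrt K$. Smoothing extends this to every $L$-Lipschitz $f$. A union bound over the $2K(p^2+1)$ cases gives Event 3.

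Suppose that the three events hold and that $\|g\|\ge R$. For large $K$, both $\|A\|$ and $\|v_k\|$ are at most $L/2$, so all the points in Event 3 lie in $\mathcal B$. A fold that is not near has $\|g_k\|\ge L/2$. By (5), there are at most $4KT/L^2\le384\log^3K$ such folds. All parts of Lemma B.2 therefore apply, and $|I_0|/K\to1$.

By part (iii), the bounds in Event 3 hold at $\widehat\mu$ with right side
$$
\mathcal E=CL\sqrt{\log p/K}+1=o(p/K).
$$
Let $F(\gamma)=\Phi_{\widehat\mu}(\gamma A)$ and $D=F(\gamma_1)-F(1)$. Then $|D_k-D|\le\mathcal E$ for every $k$. Some near fold satisfies the inequality in Event 2, and $\|b'\|\ge R-L$. So part (i) gives
$$
D\ge\big((1-\eta)\sqrt{1+\delta}-o(1)\big)\frac p{2K}. \tag{14}
$$
In particular, $\mathcal E=o(D)$.

Now put $\theta=1-\eta$. For every near fold, the subgradient inequality in part (i) and the convexity of $F$ give
$$
\begin{aligned}
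\eta\langle b_k,v_k\rangle&\ge\Phi_{\widehat\mu}(A+v_k)-\Phi_{\widehat\mu}(A+\theta v_k)\\
&\ge F(\gamma_1)-F(\gamma_\theta)-2\mathcal E\\
&\ge\frac{\gamma_1-\gamma_\theta}{\gamma_1-1}\,D-2\mathcal E .
\end{aligned}
$$
The fraction tends to $1-\theta^2=\eta(2-\eta)$. By part (ii), the remaining folds contribute at least $-2K\mathcal E$ to $KQ$. Hence
$$
Q\ge(2-\eta-o(1))D .
$$
But (5) and Event 1 give $Q\le(2+\eta)p/(2K-2)$. Together with (14), this contradicts (13) for large $K$. Letting $\delta\to0$ completes the proof. ∎

### B.7. Proof of Corollary 5.3

Recall that $s^2=4\sigma^2p/N$; constants here may depend on $\sigma$. For fixed $K\ge4$, Theorem 5.2(a) shows that $\mathcal M$ has order $p^2/N$. This proves (a).

For any $2\le K\le N/(2p)$, the lower bound gives
$$
\mathcal M\ge\frac{cp^2}{NK\log K}\ge\frac{cp^3}{N^2\log N}.
$$
Conversely, suppose that $p=o((N^2\log N)^{1/3})$, and take $K=N/(2p)$. Then $K\to\infty$ and
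$$
\mathcal M\le\frac{Cp}N+\frac{Cp^3}{N^2\log(2+\omega)} .
$$
If $p\le N^{3/5}$, the right side tends to zero. Otherwise $\omega\ge N^{1/5}$ for large $N$, and it tends to zero by the assumption on $p$. ∎

### B.8. Proof of Proposition 5.5

Suppose that fold 1 contains $n+d$ treated units, and condition on a split with $|d|<n$. Let $G_1$ be the treated mean in fold 1 minus the treated mean in fold 2. Define $G_0$ likewise for the controls. These are independent centered Gaussian variables with equal variances, and
$$
A_1-A_2=G_1-G_0,\qquad A-\frac{A_1+A_2}2=\frac d{2n}(G_1+G_0).
$$
Since $G_1+G_0$ and $G_1-G_0$ are independent and identically distributed,
$$
\mathbb P\big(A>\max\{A_1,A_2\}\mid\text{split}\big)=\frac1\pi\arctan\frac{|d|}n .
$$
By the central limit theorem for the hypergeometric distribution, $\sqrt n/4\le|d|<n$ with probability bounded away from zero. The unconditional probability is therefore at least $cN^{-1/2}$. Also, $\mathbb P(A\ge1)\le e^{-N/(8\sigma^2)}$.

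With two folds, $t_1=A_2$ and $t_2=A_1$, so $\sum_kt_k(t_k-A_k)=(A_1-A_2)^2>0$ almost surely. On the event $\max\{A_1,A_2\}<A<1$, condition (6) thus holds with $\varepsilon=1$. Lemma B.1 and Fatou's lemma give
$$
\liminf_{M\to\infty}\mathbb E\,\widehat\beta^{\,2}\ge cN^{-1/2}-e^{-N/(8\sigma^2)} .
$$
For large $N$, taking $M$ sufficiently large proves the claim. ∎
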